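\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A\arabic{asm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathbb{J}}

\begin{document}
\title{A Short Proof of Asymptotic Normality of L-Estimators in Tobit Models with Endogeneity and Weakly Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the central limit theorem of Shukla, Dhar and Shalabh for two-stage L-estimators in a Tobit model with an endogenous regressor and strongly mixing data. Each censored regression quantile is linearized separately, with an error that is negligible in expectation and can therefore be integrated over the quantile level. The probabilistic tools are a covariance inequality, the ergodic theorem and the classical central limit theorem for a mixing sequence. The proof uses only part of the original hypotheses and permits any finite signed weight measure.
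\end{abstract}

\section{Introduction and Literature Review}
This article concerns weighted averages of censored regression quantiles when one regressor is endogenous. Such estimators combine the quantiles of Powell \cite{Powell84,Powell86}, the control function method of Smith and Blundell \cite{SB}, and the L-estimators of Koenker and Portnoy \cite{KP}. For other treatments of censoring together with endogeneity, see, e.g., \cite{BP}, \cite{CFK}, \cite{SDS26} and \cite{Wang}.

The model is that of Shukla, Dhar and Shalabh \cite{SDS}. For $i=1,\dots,n$,
\begin{equation}\label{model}
y_i=\max\{0,\ \tilde x_i^\top\alpha_0+w_i\gamma_0+\rho_{10}\vartheta_i+\varepsilon_i\},
\qquad w_i=z_i^\top\delta_0+\vartheta_i .
\end{equation}
The exogenous vector $\tilde x_i\in\mathbb R^p$ has first entry $1$, and the scalar $w_i$ is endogenous. The vector $z_i=(z_{1,i},\tilde x_i^\top)^\top$ contains a scalar instrument $z_{1,i}$, whose coefficient $\delta_{1,0}$ is nonzero. The errors $\vartheta_i$ and $\varepsilon_i$ are unobserved. The main result of \cite{SDS}, Theorem 3.4 there, states that the two-stage L-estimator in this model is asymptotically normal under strong mixing.

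\subsection{Background on Existing Proofs}
The argument of \cite{SDS} passes through uniform consistency, approximate first-order conditions, stochastic equicontinuity of a discontinuous score process, a functional limit theorem for both stages jointly, and a blocking argument. Volgushev, Wagener and Dette \cite{VWD} also work uniformly in the quantile level. They treat a different censored quantile estimator under dependence and take equicontinuity as a hypothesis. The short convexity proofs available for uncensored quantiles (see \cite{HP}, \cite{Kato}) do not apply directly, because Powell's criterion is not convex.

Several ingredients of our proof are classical. Using a finite net and Chebyshev's inequality at each distance from the true parameter goes back to Huber \cite{Huber}. His method was applied to censored regression by Powell \cite{Powell84} and to mixing data by Weiss \cite{Weiss}. Expanding the criterion and comparing its minimizer with that of a quadratic follows Pollard \cite{Pollard85}; see \cite[Section 11]{Pollard90} for censored regression. The integral form of our remainder is a censored version of Knight's identity \cite{Knight}. It is also familiar that an exactly identified control function regression reparametrizes the reduced form (cf.\ \cite{RV}). Finally, L-statistics have been studied through integral norms of the quantile process by, e.g., Kaji \cite{Kaji}.

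\subsection{Our contribution}
We prove Theorem 3.4 of \cite{SDS} without any of the five steps listed above. Call a radius $s$ \emph{bad} if the centered remainder of the criterion exceeds $\eta s^2$ somewhere in the ball of radius $s$. One fixed finite net and Chebyshev's inequality show that the set of bad radii has expected Lebesgue measure $o(n^{-1/2})$. This single estimate gives consistency, the rate and the linear expansion together. Since it bounds an expectation, Fubini's theorem handles the integral over quantile levels. We never need to bound a supremum over these levels of a random error.

\subsection{Challenges}
Two further obstacles are the non-convex criterion and the estimated regressor. For the first, we observe that the population criterion is nondecreasing along rays from the true parameter, so its local quadratic growth extends to the whole parameter space. The second is removed by an exact linear change of parameter.

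\subsection{Outline of the Paper}
Section \ref{method} defines the estimators, Section \ref{main} states the assumptions and results, and Section \ref{concl} concludes. All proofs are in the Appendix.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item For a function $\xi$ of one observation, $\E_n\xi=n^{-1}\sum_{i=1}^n\xi_i$ and $\nu_n\xi=\E_n\xi-\E\xi$. We omit the index $i$ for a generic observation.
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_r$ is the $L^r$ norm, and $t^+=\max\{0,t\}$.
\item $C$ denotes a constant that may change between occurrences. It does not depend on $n$, the quantile level $\tau$, or the tolerance $\eta$.
\end{itemize}

\section{Methodology}\label{method}
\subsection{The IV Step as a Change of Parameter}
Let $\hat\delta_n$ minimize $\E_n(w-z^\top\delta)^2$ over a compact set $\Delta$, and put
\[
x_i=(\tilde x_i^\top,w_i,\vartheta_i)^\top,\qquad
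\hat x_i=(\tilde x_i^\top,w_i,w_i-z_i^\top\hat\delta_n)^\top .
\]
Note that $\|x_i\|\ge1$. As $\delta_{1,0}\ne0$, the second equation in \eqref{model} can be solved for $z_{1,i}$. Hence $z_i=\Gamma x_i$ for a nonrandom matrix $\Gamma$. With $e=(0,\dots,0,1)^\top\in\mathbb R^{p+2}$, we obtain for every $\beta$
\begin{equation}\label{change}
\hat x_i^\top\beta=x_i^\top M_n\beta,\qquad M_n=I-\Gamma^\top(\hat\delta_n-\delta_0)e^\top .
\end{equation}

\subsection{The L-estimators}
Fix a compact interval $\T\subset(0,1)$, and let $Q_\varepsilon$ be the quantile function of $\varepsilon$. For $\tau\in\T$, let $\beta_0(\tau)$ be the vector $(\alpha_0^\top,\gamma_0,\rho_{10})^\top$ with $Q_\varepsilon(\tau)$ added to its first entry. Then
\[
y=(m_\tau+\varepsilon_\tau)^+,\qquad\text{where } m_\tau=x^\top\beta_0(\tau),\quad \varepsilon_\tau=\varepsilon-Q_\varepsilon(\tau).
\]
With the check loss $\rho_\tau(t)=t(\tau-\one(t<0))$ and a parameter space $\B\subset\mathbb R^{p+2}$, let
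\[
\hat\beta_n(\tau)\in\operatorname*{arg\,min}_{\beta\in\B}\ \frac1n\sum_{i=1}^n\rho_\tau\big(y_i-(\hat x_i^\top\beta)^+\big)
\]
be any choice of minimizer that is jointly measurable in $\tau$ and the data. For a finite signed measure $\mu$ on $\T$, set
\[
\Ls_n=\int_\T\hat\beta_n(\tau)\,d\mu(\tau),\qquad \Ls_0=\int_\T\beta_0(\tau)\,d\mu(\tau).
\]
The theorem of \cite{SDS} concerns $d\mu=J_1(\tau)\,d\tau$ with a bounded weight $J_1$.

\section{Main Results}\label{main}
The strong mixing coefficient $\alpha(k)$ is the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over all $j$, all events $A$ determined by the observations up to time $j$, and all events $B$ determined by those from time $j+k$ on.

\subsection*{Assumptions:}
The constants $K<\infty$ and $\lambda>0$ below do not depend on $\tau\in\T$.

\begin{asm}\label{A1}
The sequence $(x_i,\varepsilon_i)$ is strictly stationary. For some $r>2$, the quantities $\sum_k\alpha(k)^{1-2/r}$, $\E\|x\|^{\max\{r,3\}}$ and $\E\|z\vartheta\|^r$ are finite.
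\end{asm}
\begin{asm}\label{A2}
$\E[z\vartheta]=0$, the matrix $\J_{1,\delta}=\E[zz^\top]$ is invertible, and $\delta_0$ is interior to $\Delta$.
\end{asm}
\begin{asm}\label{A3}
$\B$ is compact, and $\beta_0(\cdot)$ maps $\T$ continuously into its interior.
\end{asm}
\begin{asm}\label{A4}
Given $x$, the error $\varepsilon_\tau$ has distribution function $F_\tau(\cdot|x)$ and density $f_\tau(\cdot|x)$ such that, for all $t$,
\[
F_\tau(0|x)=\tau,\qquad f_\tau(t|x)\le K,\qquad |f_\tau(t|x)-f_\tau(0|x)|\le K|t| .
\]
\end{asm}
\begin{asm}\label{A5}
$\E\big[\|x\|^2\one(|m_\tau|\le s\|x\|)\big]\le Ks$ for all $s>0$.
\end{asm}
\begin{asm}\label{A6}
The eigenvalues of $H_\tau=\E[\one(m_\tau>0)f_\tau(0|x)xx^\top]$ are at least $\lambda$.
\end{asm}

\begin{rem}\label{compare}
These conditions follow from those of \cite{SDS}, to which the assumption numbers 2.1--3.8 in this remark refer. Let $\F_{i-1}$ be generated by $z_j$ for $j\le i$ and by $(w_j,\varepsilon_j)$ for $j<i$. Since $\varepsilon$ has no atoms, the standing model Assumptions 2.1 and 2.2 give
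\begin{equation}\label{seq}
\E[\vartheta_i\mid\F_{i-1}]=0,\qquad \Pp(\varepsilon_{\tau,i}<0\mid\F_{i-1},w_i)=\tau .
\end{equation}
In particular, $\E[z\vartheta]=0$ and $F_\tau(0|x)=\tau$. The rest of \ref{A1}--\ref{A4} is contained in the mixing condition of \cite{SDS} and Assumptions 3.1--3.4 and 3.6. Assumption 3.7 gives \ref{A5} for small $s$, and $\E\|x\|^2<\infty$ extends it to all $s$. Finally, $H_\tau$ is the positive semidefinite matrix called $\J_{2,\beta}(\tau)$ in \cite{SDS}. By Assumption 3.8 it is continuous and invertible on the compact set $\T$, which gives \ref{A6}.
\end{rem}

\subsection{Linearization of \texorpdfstring{$\hat\beta_n(\tau)$}{the Regression Quantiles} in Mean}
Define the score $\Psi_\tau=\one(m_\tau>0)\big(\tau-\one(\varepsilon_\tau<0)\big)x$. It satisfies $\|\Psi_\tau\|\le\|x\|$, and $\E\Psi_\tau=0$ by \ref{A4}.

\begin{thm}\label{T1}
Under \ref{A1}--\ref{A6}, there are events $G_n$, not depending on $\tau$, such that $\Pp(G_n)\to1$ and
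\[
\sup_{\tau\in\T}\ \E\Big[\one_{G_n}\big\|M_n\hat\beta_n(\tau)-\beta_0(\tau)-H_\tau^{-1}\E_n\Psi_\tau\big\|\Big]=o(n^{-1/2}).
\]
\end{thm}
\noindent The proof is in Appendix B.3.

\subsection{Asymptotic Normality of \texorpdfstring{$\Ls_n$}{the L-estimator}}
Put $\J_{2,\delta}(\tau)=\rho_{10}\E[\one(m_\tau>0)f_\tau(0|x)xz^\top]$ and
\[
a_i=\int_\T H_\tau^{-1}\Psi_{\tau,i}\,d\mu(\tau),\qquad
b_i=\int_\T H_\tau^{-1}\J_{2,\delta}(\tau)\J_{1,\delta}^{-1}z_i\vartheta_i\,d\mu(\tau).
\]

\begin{thm}\label{T2}
Under \ref{A1}--\ref{A6}, the limit $\Omega=\lim_n\operatorname{Var}\big(n^{-1/2}\sum_{i=1}^n(a_i+b_i)\big)$ exists, and
\[
\sqrt n(\Ls_n-\Ls_0)=\frac1{\sqrt n}\sum_{i=1}^n(a_i+b_i)+o_p(1)\ \xrightarrow{d}\ N_{p+2}(0,\Omega).
\]
If \eqref{seq} holds, then also $\Omega=\lim_n\operatorname{Var}\big(n^{-1/2}\sum_{i=1}^n(a_i-b_i)\big)$.
\end{thm}
\noindent The proof is in Appendix B.4.

\begin{rem}
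The covariance in \cite{SDS} is written in terms of $h_i=a_i-b_i$. The expansion itself carries a plus sign, but the last assertion shows that both signs give the same covariance under the hypotheses of that paper. By Remark \ref{compare}, Theorem \ref{T2} therefore contains \cite[Theorem 3.4]{SDS} in full.
\end{rem}

\section{Conclusions}\label{concl}
An L-estimator is an integral, so it suffices to control the linearization error in mean, and variance bounds are enough for that. The resulting theorem allows $\mu$ to have atoms, and so it also covers single quantiles and Winsorized means. Its first assertion does not need \eqref{seq}, and so it permits serially correlated errors such as autoregressive ones. The sup-norm limit theorem for the quantile process \cite[Theorem 3.3]{SDS} is neither used nor claimed here, and we do not treat the estimation of $\Omega$.

\section{Appendix}
\subsection{Standard Results}
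Besides the ergodic theorem, which applies because strong mixing implies ergodicity, we use two facts. Assume \ref{A1}, and let $\xi_i\in L^r$ be a fixed real function of the $i$th observation.

Davydov's inequality \cite[Corollary A.2]{HH} states that $|\operatorname{Cov}(\xi_i,\xi_{i+k})|\le8\alpha(k)^{1-2/r}\|\xi\|_r^2$. Summing over $k$ gives, with $C$ independent of $\xi$,
\begin{equation}\label{var}
\E(\nu_n\xi)^2\le C\|\xi\|_r^2/n .
\end{equation}
Ibragimov's theorem \cite[Theorem 18.5.3]{IL} states that $v=\lim_n n\E(\nu_n\xi)^2$ exists and that $\sqrt n\,\nu_n\xi\xrightarrow{d}N(0,v)$. (If $v=0$, the convergence is Chebyshev's inequality.) The vector version follows by the Cram\'er--Wold device.

\subsection{B.1 The Criterion and Its Mean}
The function $t\mapsto\rho_\tau(y-(m_\tau+t)^+)$ is continuous and piecewise linear. Away from its kinks its derivative is
\[
g_\tau(t)=\one(m_\tau+t>0)\big(\one(\varepsilon_\tau<t)-\tau\big).
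\]
Since $g_\tau(0)x=-\Psi_\tau$, we have for all $u\in\mathbb R^{p+2}$
\begin{equation}\label{expand}
\begin{gathered}
\rho_\tau\big(y-(m_\tau+x^\top u)^+\big)-\rho_\tau(y-m_\tau^+)=-\Psi_\tau^\top u+R_\tau(u),\\
R_\tau(u)=\int_0^{x^\top u}\big(g_\tau(t)-g_\tau(0)\big)\,dt .
\end{gathered}
\end{equation}

\begin{lem}\label{L1}
The function $D_\tau(u)=\E R_\tau(u)$ satisfies $|D_\tau(u)-\frac12u^\top H_\tau u|\le C\|u\|^3$ for all $u$ and $\tau$. For every $\bar\kappa>0$ there is $c>0$ such that $D_\tau(u)\ge c\|u\|^2$ whenever $\|u\|\le\bar\kappa$ and $\tau\in\T$.
\end{lem}
\begin{proof}
Conditioning on $x$ gives
\[
D_\tau(u)=\E\int_0^{x^\top u}\one(m_\tau+t>0)\big(F_\tau(t|x)-F_\tau(0|x)\big)\,dt .
\]
By \ref{A4}, the integrand differs from $\one(m_\tau>0)f_\tau(0|x)\,t$ by at most $Kt^2+K|t|\one(|m_\tau|\le|t|)$. Hence, by \ref{A1} and \ref{A5},
\[
\big|D_\tau(u)-\tfrac12u^\top H_\tau u\big|
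\le K\|u\|^3\E\|x\|^3+K\|u\|^2\E\big[\|x\|^2\one(|m_\tau|\le\|u\|\|x\|)\big]\le C\|u\|^3 .
\]
By \ref{A6} there is then $s_0\in(0,\bar\kappa]$, independent of $\tau$, with $D_\tau(u)\ge\lambda\|u\|^2/4$ for $\|u\|\le s_0$. The integrand is nonnegative for $t>0$ and nonpositive for $t<0$, so $s\mapsto D_\tau(su)$ is nondecreasing on $[0,\infty)$. Thus, for $\|u\|\le\bar\kappa$,
\[
D_\tau(u)\ge D_\tau(s_0u/\bar\kappa)\ge\frac{\lambda s_0^2}{4\bar\kappa^2}\|u\|^2 .\qedhere
\]
\end{proof}

\subsection{B.2 The Measure of the Bad Radii}
\begin{lem}\label{L2}
For each $\eta>0$ there are random variables $\sigma_n(\tau)\ge0$ such that $\sup_{\tau\in\T}\E\sigma_n(\tau)=o(n^{-1/2})$ and
\begin{equation}\label{radius}
|\nu_nR_\tau(u)|\le\eta\big(\|u\|+\sigma_n(\tau)\big)^2\qquad\text{for all }u\in\mathbb R^{p+2}.
\end{equation}
\end{lem}
\begin{proof}
Call $s>0$ \emph{bad} if $\sup_{\|v\|\le1}|\nu_nR_\tau(sv)|>\eta s^2$. This condition is jointly measurable in $s$ and the data, since $R_\tau$ is continuous in $u$. Let $\sigma_n(\tau)$ be the Lebesgue measure of the set of bad $s$. If $s'>\|u\|+\sigma_n(\tau)$, then the interval $(\|u\|,s')$ contains a radius that is not bad, so $|\nu_nR_\tau(u)|\le\eta s'^2$. This proves \eqref{radius}.

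It remains to bound $\E\sigma_n(\tau)$. The difference $|g_\tau(t)-g_\tau(0)|$ is at most $1$, and it vanishes if $|t|<\min\{|m_\tau|,|\varepsilon_\tau|\}$. On the ball $\|u\|\le s$, therefore, $R_\tau$ is Lipschitz with constant
\[
\Lambda_{\tau,s}=\|x\|\,\one\big(\min\{|m_\tau|,|\varepsilon_\tau|\}\le s\|x\|\big).
\]
By \ref{A4}, \ref{A5} and $\|x\|\ge1$, we have $\E\Lambda_{\tau,s}\le K_1s$ with $K_1=K+2K\E\|x\|^2$. The nondecreasing function $\omega(s)=\sup_\tau\|\Lambda_{\tau,s}\|_r$ is bounded. It tends to $0$ as $s\to0$, because for every $A>0$
\[
\E\Lambda_{\tau,s}^r\le A^{r-1}K_1s+\E\big[\|x\|^r\one(\|x\|>A)\big].
\]

Let $\theta=\min\{1,\eta/(4K_1)\}$, and fix a finite subset $N$ of the closed unit ball that comes within $\theta$ of every point of that ball. The Lipschitz bound gives
\begin{align*}
\sup_{\|v\|\le1}|\nu_nR_\tau(sv)|
&\le\max_{v\in N}|\nu_nR_\tau(sv)|+\theta s\big(\E_n\Lambda_{\tau,s}+\E\Lambda_{\tau,s}\big)\\
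&\le\max_{v\in N}|\nu_nR_\tau(sv)|+|\nu_n(s\Lambda_{\tau,s})|+\eta s^2/2 .
\end{align*}
So if $s$ is bad, then $|\nu_n\xi|>\eta s^2/4$ for $\xi=s\Lambda_{\tau,s}$ or for some $\xi=R_\tau(sv)$ with $v\in N$. Each of these $|N|+1$ variables satisfies $|\xi|\le s\Lambda_{\tau,s}$. By \eqref{var} and Chebyshev's inequality,
\[
\Pp(s\text{ is bad})\le \frac{C_\eta\,\omega(s)^2}{ns^2},
\]
where $C_\eta$ does not depend on $n$, $s$ or $\tau$. Integrating over $s=t/\sqrt n$, we get
\[
\sqrt n\,\sup_{\tau\in\T}\E\sigma_n(\tau)\le\int_0^\infty\min\Big\{1,\frac{C_\eta\,\omega(t/\sqrt n)^2}{t^2}\Big\}\,dt ,
\]
which tends to $0$ by dominated convergence.
\end{proof}

\subsection{B.3 Linearization of \texorpdfstring{$\hat\beta_n(\tau)$}{the Regression Quantiles}}
\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
\textbf{First step: the first stage.} The ergodic theorem gives $\E_n[zz^\top]\to\J_{1,\delta}$, and \eqref{var} gives $\E_n[z\vartheta]=O_p(n^{-1/2})$. With probability tending to one, the unconstrained least squares solution $\delta_0+(\E_n[zz^\top])^{-1}\E_n[z\vartheta]$ thus lies in $\Delta$ and equals $\hat\delta_n$. Hence
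\begin{equation}\label{ols}
\hat\delta_n-\delta_0=\J_{1,\delta}^{-1}\E_n[z\vartheta]+o_p(n^{-1/2}),\qquad M_n\xrightarrow{p}I .
\end{equation}
By \ref{A3}, there is $\kappa>0$ such that $\B$ contains the closed ball of radius $2\kappa$ about every $\beta_0(\tau)$. Let $G_n$ be the event that $M_n$ is invertible, $\|M_n\|\le2$, and $\|M_n^{-1}\beta-\beta\|\le\kappa$ for all $\beta\in\B$. Then $\Pp(G_n)\to1$. On $G_n$ the set $U=M_n\B-\beta_0(\tau)$ satisfies
\[
\{\|u\|\le\kappa\}\subset U\subset\{\|u\|\le\bar\kappa\},\qquad\bar\kappa=3\max_{\beta\in\B}\|\beta\| .
\]
Work on $G_n$, fix $\tau$, and write $S=\E_n\Psi_\tau$. By \eqref{change} and \eqref{expand}, the vector $\hat u=M_n\hat\beta_n(\tau)-\beta_0(\tau)$ minimizes over $U$ the function
\[
V(u)=-S^\top u+D_\tau(u)+\nu_nR_\tau(u).
\]
We compare it with the minimizer $u^*=H_\tau^{-1}S$ of $q(u)=-S^\top u+\frac12u^\top H_\tau u$.

\smallskip\noindent\textbf{Second step: the rate.} Take $c$ from Lemma \ref{L1}, put $C_0=\max\{1,2/c,1/\lambda\}$, and let $0<\eta\le\min\{1,c/8,\kappa/C_0\}$. Take $\sigma=\sigma_n(\tau)$ from Lemma \ref{L2}, and put $t=\max\{\|S\|,\sigma\}$. If $\|\hat u\|>t$, then $V(\hat u)\le V(0)=0$ implies
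\[
c\|\hat u\|^2\le t\|\hat u\|+4\eta\|\hat u\|^2\le t\|\hat u\|+\tfrac c2\|\hat u\|^2 .
\]
So in every case $\|\hat u\|\le C_0t$. Also $\|u^*\|\le C_0t$, by \ref{A6}.

\smallskip\noindent\textbf{Third step: the comparison.} Suppose that $t\le\eta$. Then $\|u^*\|\le\kappa$, so $u^*\in U$ and $V(\hat u)\le V(u^*)$. At both $\hat u$ and $u^*$, the two lemmas give $|V-q|\le Ct^3+C\eta t^2\le C\eta t^2$. Consequently
\[
\tfrac\lambda2\|\hat u-u^*\|^2\le q(\hat u)-q(u^*)\le C\eta t^2 .
\]
If instead $t>\eta$, then $\|\hat u-u^*\|\le2C_0t\le2C_0(\sigma+\|S\|^2/\eta)$. In both cases
\[
\|\hat u-u^*\|\le C\big(\sqrt\eta\,\|S\|+\sigma+\|S\|^2/\eta\big).
\]
Now $\E\|S\|^2\le C/n$ by \eqref{var}, and $\E\sigma=o(n^{-1/2})$ uniformly in $\tau$. Therefore
\[
\limsup_{n\to\infty}\ \sqrt n\,\sup_{\tau\in\T}\E\big[\one_{G_n}\|\hat u-u^*\|\big]\le C\sqrt\eta .
\]
Letting $\eta\to0$ finishes the proof.
\end{proof}

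\subsection{B.4 Asymptotic Normality of \texorpdfstring{$\Ls_n$}{the L-estimator}}
\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Integrate the bound of Theorem \ref{T1} against $|\mu|$. Fubini's theorem and Markov's inequality yield
\[
M_n\Ls_n=\Ls_0+\E_na+o_p(n^{-1/2}).
\]
The vector $a$ is centered and $\|a\|\le C\|x\|$, so $\E_na=o_p(1)$. Since $M_n\xrightarrow{p}I$, it follows that $e^\top\Ls_n\xrightarrow{p}e^\top\Ls_0=\rho_{10}\mu(\T)$. By \eqref{change} and \eqref{ols},
\[
\Ls_n-M_n\Ls_n=\Gamma^\top(\hat\delta_n-\delta_0)\,e^\top\Ls_n
=\rho_{10}\mu(\T)\,\Gamma^\top\J_{1,\delta}^{-1}\E_n[z\vartheta]+o_p(n^{-1/2}).
\]
The leading term equals $\E_nb$, because $z=\Gamma x$ implies $H_\tau^{-1}\J_{2,\delta}(\tau)=\rho_{10}\Gamma^\top$. Adding the two displays gives the stated expansion. The vector $a_i+b_i$ is a centered $L^r$ function of the $i$th observation, so Ibragimov's theorem gives both the existence of $\Omega$ and the normal limit.

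Finally, assume \eqref{seq}, so that $\E[a_i\mid\F_{i-1},w_i]=0$ and $\E[b_j\mid\F_{j-1}]=0$. If $j\le i$, then $b_j$ is determined by $\F_{i-1}$ and $w_i$. If $j>i$, then $a_i$ is $\F_{j-1}$-measurable. In either case $\E[a_ib_j^\top]=0$. Hence $\sum_{i\le n}(a_i+b_i)$ and $\sum_{i\le n}(a_i-b_i)$ have the same covariance matrix.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BP} Blundell, R. and Powell, J. L. (2007). Censored regression quantiles with endogenous regressors. \emph{J. Econometrics}, 141, 65--83.
\bibitem{CFK} Chernozhukov, V., Fern\'andez-Val, I. and Kowalski, A. E. (2015). Quantile regression with censoring and endogeneity. \emph{J. Econometrics}, 186, 201--221.
\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{HP} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.
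\bibitem{Huber} Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1, 221--233.
\bibitem{IL} Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\bibitem{Kaji} Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.
\bibitem{Kato} Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. \emph{J. Multivariate Anal.}, 100, 1816--1829.
\bibitem{Knight} Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26, 755--770.
\bibitem{KP} Koenker, R. and Portnoy, S. (1987). L-estimation for linear models. \emph{J. Amer. Statist. Assoc.}, 82, 851--857.
\bibitem{Pollard85} Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory}, 1, 295--313.
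\bibitem{Pollard90} Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.
\bibitem{Powell84} Powell, J. L. (1984). Least absolute deviations estimation for the censored regression model. \emph{J. Econometrics}, 25, 303--325.
\bibitem{Powell86} Powell, J. L. (1986). Censored regression quantiles. \emph{J. Econometrics}, 32, 143--155.
\bibitem{RV} Rivers, D. and Vuong, Q. H. (1988). Limited information estimators and exogeneity tests for simultaneous probit models. \emph{J. Econometrics}, 39, 347--366.
\bibitem{SDS} Shukla, S., Dhar, S. S. and Shalabh (2024). L-estimation approach to Tobit models with endogeneity and weakly dependent errors. arXiv:2405.19145. Numbering refers to the revised version bearing this title.
\bibitem{SDS26} Shukla, S., Dhar, S. S. and Shalabh (2026). M-estimation in censored regression model under endogeneity. arXiv:2611.09539.
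\bibitem{SB} Smith, R. J. and Blundell, R. W. (1986). An exogeneity test for a simultaneous equation Tobit model with an application to labor supply. \emph{Econometrica}, 54, 679--685.
\bibitem{VWD} Volgushev, S., Wagener, J. and Dette, H. (2012). Censored quantile regression processes under dependence and penalization. arXiv:1208.5467.
\bibitem{Wang} Wang, X. (2026). Distributional effects in censored quantile regressions with endogeneity and heteroskedasticity. arXiv:2602.19279.
\bibitem{Weiss} Weiss, A. A. (1991). Estimating nonlinear dynamic models using least absolute error estimation. \emph{Econometric Theory}, 7, 46--68.
\end{thebibliography}
\end{document}
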